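# The Limits of Rao-Blackwellization Under Degree Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine returns up to $k$ results per query. If document degrees are known, using all the results (Rao-Blackwellization) can reduce the variance of a corpus size estimate by a factor of order $k$. Bar-Yossef and Gurevich showed how to remove the bias caused by mispredicted degrees, but their unbiased estimator uses one result per sampled query. We determine how much of the factor $k$ can be recovered by any estimator that uses a given query pool.

Our matching bounds concern large $k$ and *regular* engines. These have full result lists, a common predicted degree between $k$ and $k^{O(1)}$, validity density at least a constant $\delta<1$, little overlap between result lists, and a corpus size $N$ that is at least a suitable constant times $k^2$. With $s$ queries, for $s$ up to a small multiple of $(N/k)\ln k$, the minimax relative mean squared error is
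$$\frac1s\left(\frac{1-\sqrt\delta}{1+\sqrt\delta}\right)^{2J},\qquad J=\frac{\ln k}{\ln\frac{N\ln k}{sk}},$$
up to constant factors and an arbitrarily small relative error in the exponent. Thus one result per query is optimal up to a constant when $s\le N/k^{1+\Omega(1)}$, and the factor $k$ first becomes available at $s=\Theta((N/k)\ln k)$. The upper bound comes from a new unbiased estimator. The lower bound holds for adaptive, biased estimators that know the content of every web page, on engines where exact degrees would give the full factor $k$.

## 1 Introduction

**Background.** Pool-based estimators measure a search engine by submitting random queries from a fixed pool. Each result is weighted by the inverse of its *degree*, the number of pool queries that return it. The text of a document gives only a *predicted degree*, since the engine need not return the document on every query it matches. Bar-Yossef and Gurevich [1] call this gap *degree mismatch*.

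**State of the art.** The estimator of Broder et al. [4] uses all $k$ results of a query, with predicted degrees, and is biased under mismatch. The estimator SumEst of [1] picks one result and spends further queries on an unbiased estimate of its inverse degree. Bar-Yossef and Gurevich recognize the use of all results as Rao-Blackwellization. They do not apply it to SumEst, because every additional result would need verification queries of its own. They apply it only to their variants with predicted degrees, whose bias need not vanish.

This does not rule out a better design. A verification query also returns $k$ results, and it can be chosen to verify several documents at once. We ask whether such a design can deliver both accuracy and the $k$-fold saving.

**Problem statement.** Let the pool have $m$ queries. We call an engine *regular* if the following hold (Section 3 has the formal definition).

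* Every pool query returns $k$ documents that match it.
* Every document matches $L$ pool queries and is returned on at least a $\delta$ fraction of them.
* On average, two queries that return a given document have at most two results in common.

Put $M=m/L$, which we take to be an integer. The corpus size $N$ lies between $Mk$ and $Mk/\delta$, so $M=\Theta(N/k)$.

Let $\mathrm{risk}(s)$ be the least worst-case value of $\mathbb E(\hat N/N-1)^2$ over regular engines that is achievable with $s$ queries in expectation. SumEst gives $\mathrm{risk}(s)=O(1/s)$. We call $1/(s\cdot\mathrm{risk}(s))$ the *gain*. It corresponds to the reciprocal of the amortized query cost of [1].

**Our contributions.** We find the gain, including the constant in its exponent.

**Theorem 1.1.** *Fix $\delta,\gamma\in(0,1)$ and $a\ge1$. There is a constant $C$ with the following property. Suppose that the integers $k,L,M,s$ satisfy*
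$$k\ge C,\qquad k\le L\le k^a,\qquad M\ge 32k/\delta^2,\qquad C\le s\le (M\ln k)/C.$$
*Set*
$$\rho=\frac{1+\sqrt\delta}{1-\sqrt\delta},\qquad J=\frac{\ln k}{\ln\big((M\ln k)/s\big)}.$$
*Then*
$$\frac{\rho^{-(2+\gamma)J}}{Cs}\ \le\ \mathrm{risk}(s)\ \le\ \frac{C\rho^{-(2-\gamma)J}}{s}.$$
*The upper bound is attained by an unbiased estimator. Both inequalities also hold for the minimax mean squared error in estimating the corpus average of a $[0,1]$-valued function.*

Table 1 lists the consequences. SumEst is optimal up to a constant for all budgets $C\le s\le Mk^{-c}$. For $s=\Theta(M)$ it can be beaten by an unbounded factor. Yet the gain remains $k^{o(1)}$ until the estimator has seen each document $\Omega(\ln k)$ times on average.

| Query budget $s\ge C$ | Optimal gain |
|---|---|
| $s\le Mk^{-c}$, for fixed $c>0$ | $\Theta(1)$ |
| $s=\Theta(M)$ | $k^{(2\ln\rho+o(1))/\ln\ln k}$ |
| $s=o(M\ln k)$ | $k^{o(1)}$ |
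| $s\ge(2/\delta)M\ln k$ | $\Omega(k)$ |

Table 1: The gain on regular engines as $k\to\infty$, with $L$ and $M$ as in Theorem 1.1. The last row is Proposition 4.4.

The lower bound (Theorem 5.1) is stronger than stated above. The estimator may know every web page in advance, and may ask whether a given page is indexed. The hard engines parse documents exactly as predicted, so their mismatch comes only from overflowing queries, under a ranking that depends on the query. On these same engines, Rao-Blackwellization with exact degrees has relative variance $O(1/(ks))$. The loss is therefore due to degree mismatch itself.

The two bounds meet for the following reason. With $s$ random queries, about $s$ documents are tested roughly $J$ times. These repetitions let us estimate a polynomial of degree about $J$ in a document's degree. Such a polynomial accounts for all but a $\rho^{-J}$ fraction of the document's weight, and only the remainder needs verification. Conversely, on a random web *no* set of $s$ queries tests many more than $s$ documents substantially more than $J$ times. Documents tested less often can be made to reveal nothing.

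## 2 Related work

Pool-based measurement began with Bharat and Broder [3] and was developed in [2, 4, 1]. Estimating an inverse degree by a waiting time goes back to Karp, Luby and Madras [9]. Zhang, Zhang and Das [15] later gave unbiased estimators with substantially lower query cost. Our lower bound is a worst-case statement about all estimators confined to pool queries and lookups, so it is consistent with such savings on particular corpora. We know of no earlier bound on the achievable gain as a function of $k$.

Our polynomial tools come from support size estimation. Moment matching is due in this context to Raskhodnikova et al. [11], with optimal bounds by Valiant and Valiant [13] and Wu and Yang [14]. We borrow from [14] the use of Chebyshev approximation and its dual.

The closest works are two papers of Eden et al. The first [6] estimates support size from frequency predictions that are correct within a constant factor, using a Chebyshev polynomial on the predicted interval. The second [5] uses collisions to reduce the bias of a sum estimator with inexact sampling probabilities, and analyzes its variance by an orthogonal expansion. The first stage of our estimator adapts these ideas.

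Both papers treat independent single samples that cannot be verified, and their estimators are biased. Their lower bounds grow with the population size and do not hold in our model, where SumEst achieves any fixed accuracy with a constant number of queries. Here samples arrive in correlated groups of $k$ and the estimator chooses its queries. As a result, the useful polynomial degree is governed by $k$.

Lee and Valiant [10] prove lower bounds for adaptively testing a population of coins, one coin per step. Eriksson [8] studies unseen species with set-valued samples that are drawn passively.

Proofs of four auxiliary lemmas appear in the appendix.

## 3 Framework

| Notation | Meaning |
|---|---|
| $\mathcal P$, $m$ | The query pool and its size. |
| $\mathcal D$, $N$ | The covered corpus and its size. |
| $V_x$ | The valid queries of document $x$. |
| $L_x$, $d_x$, $p_x$ | Predicted degree, valid degree and validity density of $x$. |
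| $\omega_x$ | The overlap at $x$. |

Table 2: Main notation.

### 3.1 Search engines

We use the valid queries graph of [1]. The engine answers each query with a fixed list of at most $k$ documents. The content of a page $x$ determines a set of $L_x$ *predicted* pool queries. Those on which the engine returns $x$ are *valid* for $x$ and form the set $V_x$. Put
$$d_x=|V_x|,\qquad p_x=d_x/L_x,\qquad \mathsf{docs}(q)=\{x:q\in V_x\}.$$
One query and at most $k$ page fetches reveal $\mathsf{docs}(q)$. As in [1], we measure the covered corpus $\mathcal D=\{x:d_x>0\}$, and write $\mathrm{sum}(f)=\sum_{x\in\mathcal D}f(x)$.

The *overlap* $\omega_x$ is the mean of $|\mathsf{docs}(q)\cap\mathsf{docs}(q')|$ over pairs of distinct $q,q'\in V_x$. If $d_x=1$, we set $\omega_x=1$.

**Definition 3.1 (Regular engine).** *An engine is* regular*, with parameters $k,L,\delta$, if:*

1. *$|\mathsf{docs}(q)|=k$ for all $q\in\mathcal P$;*
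2. *$L_x=L$ and $p_x\ge\delta$ for all $x\in\mathcal D$;*
3. *$\sum_{x\in\mathcal D}\omega_x\le2N$.*

Put $n=Mk=mk/L$. Counting valid pairs $(q,x)$ gives $n\le N\le n/\delta$.

### 3.2 Estimators

An estimator knows $\mathcal P,k,L,\delta$. At unit cost it may submit a pool query, or make a *lookup*, which tells whether a given page is in $\mathcal D$. It may be randomized and adaptive. Page fetches and evaluations of $f$ are free. Our own estimators make no lookups.

Our benchmark is the Rao-Blackwellized corpus size estimator with exact degrees:
$$\mathrm{RB}(Q)=m\sum_{x\in\mathsf{docs}(Q)}\frac1{d_x},\qquad Q\text{ uniform in }\mathcal P.$$
Its expectation is $N$.

### 3.3 Parameters

Under the hypotheses of Theorem 1.1, put $\eta=\gamma/4$, $\lambda=s/M$ and $\Lambda=(\ln k)/\lambda$. Then $\Lambda\ge C$ and
$$k=\Lambda^J,\qquad \frac\lambda J=\frac{\ln\Lambda}{\Lambda},\qquad \frac1\lambda\le\Lambda,\qquad \max(\lambda,J)\le\ln k.\tag{1}$$
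Implicit constants depend only on $\delta,\gamma,a$. We choose $C$ last, so we may assume that $k$, $s$ and $\Lambda$ exceed any such constant.

## 4 An unbiased estimator that uses all results

For a polynomial $R$ with $R(0)=1$, we write
$$\mathrm{sum}(f)=\sum_x f(x)\big(1-R(p_x)\big)+\sum_x f(x)R(p_x).$$
A *bulk stage* estimates the first sum from all results of random queries, without verification. A *correction stage* estimates the second sum by verifying one result per sampled query.

### 4.1 The polynomial

Let $T_t$ be the Chebyshev polynomial of degree $t\ge0$, and define
$$R(p)=\frac{T_t\big(\frac{1+\delta-2p}{1-\delta}\big)}{T_t\big(\frac{1+\delta}{1-\delta}\big)}=\sum_{j=0}^t\beta_jp^j,\qquad A=\frac{2t^2}{1-\delta}.$$
The denominator equals $(\rho^t+\rho^{-t})/2$. Let $\varepsilon(p)=2\rho^{-t}$ for $p\ge\delta$, and $\varepsilon(p)=1$ otherwise.

**Lemma 4.1.** *For $p\in[0,1]$ and $r\ge0$, we have $|R^{(r)}(p)|\le A^r\varepsilon(p)$ and $|R^{(r)}(p)|\le r!\,(2/\delta)^t$.*

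### 4.2 The two stages

**The correction stage.** To *test* $x$, submit a uniformly chosen predicted query of $x$. The test succeeds if $x$ is returned, which happens with probability $p_x$.

The inverse degree estimator $\mathrm{IDE}(x)$ of [1] is the number of tests up to the first success, divided by $L_x$. It has mean $1/d_x$ and second moment $(2-p_x)/d_x^2$.

We also need an estimator of $R(p_x)$. Run $B=\lceil A^2\rceil$ fresh tests, let $H$ count the successes, and set
$$\mathrm{RES}(x)=\sum_{j=0}^t\beta_j\binom Hj\Big/\binom Bj .$$

**Lemma 4.2.** *$\mathrm{RES}(x)$ has mean $R(p_x)$ and second moment at most $2\varepsilon(p_x)^2$.*

**The bulk stage.** Submit each pool query independently with probability $\theta$. Let $H_x$ be the number of submitted queries that lie in $V_x$. Put $F_x(y)=1-R(y/L_x)$, and write $\Delta F(y)=F(y+1)-F(y)$. Document $x$ receives the weight
$$\phi_x=\sum_{j=1}^t\Delta^jF_x(0)\binom{H_x}{j}\theta^{-j}.$$
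This weight is zero for documents that were not seen.

**Function 1** `ChebEst`$(f,t,\theta,w)$

1. Submit each $q\in\mathcal P$ independently with probability $\theta$.
2. $Y:=\sum_x f(x)\phi_x$, summed over the valid results seen.
3. For $i=1,\dots,w$, with fresh randomness:
   * Submit a uniform $Q\in\mathcal P$.
   * If $\mathsf{docs}(Q)=\emptyset$, set $Z_i:=0$.
   * Otherwise choose $X$ uniformly in $\mathsf{docs}(Q)$, and set $Z_i:=m\,|\mathsf{docs}(Q)|\,f(X)\,\mathrm{IDE}(X)\,\mathrm{RES}(X)$.
4. Return $Y+\frac1w\sum_iZ_i$.

For $t=0$ the bulk stage contributes nothing, and on a regular engine the estimator reduces to SumEst.

### 4.3 Analysis

The next theorem does not require regularity.

**Theorem 4.3.** *ChebEst is an unbiased estimator of $\mathrm{sum}(f)$ on every engine. If $L_x\ge L\ge A$ for all $x\in\mathcal D$, its variance is at most*
$$\left(\frac{4A^2k}{\theta}+\frac{4mk}{w}\right)\sum_x\frac{f(x)^2\varepsilon(p_x)^2}{d_x}
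\;+\;\frac{(4/\delta^2)^t}{\theta}\sum_{r=1}^{t-1}\Big(\frac t{\theta L}\Big)^r\sum_x\frac{f(x)^2\omega_x}{d_x}.$$

*Proof.* A correction trial picks each valid pair $(q,x)$ with probability $1/(m|\mathsf{docs}(q)|)$. Document $x$ lies in $d_x$ such pairs, and $\mathrm{IDE}(x)$ and $\mathrm{RES}(x)$ are independent. By Lemma 4.2,
$$\mathbb EZ_i=\sum_xf(x)R(p_x),\qquad \mathbb EZ_i^2\le4mk\sum_x\frac{f(x)^2\varepsilon(p_x)^2}{d_x}.\tag2$$

For the bulk stage, let $z_q=\theta^{-1}\mathbf 1[q\text{ is submitted}]-1$ and $z_W=\prod_{q\in W}z_q$. The variables $z_W$ are orthogonal, and $\mathbb Ez_W^2\le\theta^{-|W|}$. We have
$$\binom{H_x}j\theta^{-j}=\sum_{W\subseteq V_x,\ |W|=j}\ \prod_{q\in W}(1+z_q).$$
Recall that $F_x(0)=0$. For $W\subseteq V_x$ of size $r$, the coefficient of $z_W$ in $\phi_x$ is therefore
$$\sum_{j\ge r}\Delta^jF_x(0)\binom{d_x-r}{j-r}=\Delta^rF_x(d_x-r),$$
by Newton's forward difference formula.

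Taking $r=0$ gives $\mathbb E\phi_x=1-R(p_x)$. Together with (2), this proves unbiasedness.

Let $c(W)$ be the number of documents $x$ with $W\subseteq V_x$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathrm{var}(Y)\le\sum_{r=1}^t\theta^{-r}\sum_{x:\,d_x\ge r}f(x)^2\big(\Delta^rF_x(d_x-r)\big)^2\sum_{W\subseteq V_x,\ |W|=r}c(W).\tag3$$

For $r=1$, the innermost sum is at most $kd_x$. Taylor's formula at $p_x$ and Lemma 4.1 give
$$|\Delta F_x(d_x-1)|\le\varepsilon(p_x)\big(e^{A/L_x}-1\big)\le 2A\,\varepsilon(p_x)/d_x .$$
So the term $r=1$ is at most $(4A^2k/\theta)\sum_x f(x)^2\varepsilon(p_x)^2/d_x$.

For $r\ge2$, the number $c(W)$ is at most the mean of $c(W')$ over the pairs $W'\subseteq W$. Hence the innermost sum is at most $\binom{d_x}r\omega_x\le L_x^r\omega_x/r!$. By the mean value theorem for differences, $\Delta^rF_x(d_x-r)=-R^{(r)}(\zeta)/L_x^r$ for some $\zeta\in[0,1]$. By Lemma 4.1, the $r$-th term of (3) is at most
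$$(4/\delta^2)^t\sum_x\frac{r!\,f(x)^2\omega_x}{(\theta L_x)^r}\ \le\ \frac{(4/\delta^2)^t}\theta\Big(\frac t{\theta L}\Big)^{r-1}\sum_x\frac{f(x)^2\omega_x}{d_x}.$$
Here we used $r!\le t^{r-1}$ and $L_x^r\ge d_xL^{r-1}$. The two stages are independent, so their variances add. □

**Proof of the upper bounds in Theorem 1.1.** Let the engine be regular and let $|f|\le1$. Take $t=\lfloor(1-\eta)J\rfloor$. By (1), $A=O(\ln^2k)\le L$. A correction trial costs at most $c=1+B+1/\delta=O((t+1)^4)$ queries in expectation. With $\theta=s/(2m)$ and $w=\lfloor s/(2c)\rfloor$, the expected total cost is at most $s$.

We check that $s\ge2c$, which gives $w\ge s/(4c)$. For $t\le1$ this follows from $s\ge C$. For $t\ge2$ we have $\Lambda\le\sqrt k$, so $s=(M\ln k)/\Lambda\ge\sqrt k$, while $c=O(\ln^4k)$.

Now apply Theorem 4.3, using $d_x\ge\delta L$, $\sum_x\omega_x\le2N$ and $mk/L\le N$. By (1), $t/(\theta L)=2t/\lambda\le\Lambda$. The variance is therefore
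$$O\Big(\frac{N^2}s\Big)\cdot\left[(t+1)^4\rho^{-2t}+\frac{t\,(4\Lambda/\delta^2)^t}{k}\right].$$
We have $k=\Lambda^J\ge\Lambda^{(1+\eta)t}$, and we may assume $\Lambda^\eta\ge4\rho^2/\delta^2$. So the second term in brackets is at most $t\rho^{-2t}$. The bracket is thus
$$O\big((J+1)^4\rho^{-2(1-\eta)J}\big)=O\big(\rho^{-(2-\gamma)J}\big).$$
Taking $f\equiv1$ proves the bound for corpus size.

For an average $\alpha=\mathrm{sum}(f)/N$, use the same queries to compute estimates $\hat S$ of $\mathrm{sum}(f)$ and $\hat N$ of $N$. Let $\hat\alpha$ be $\hat S/\hat N$ clipped to $[0,1]$, or $0$ if $\hat N=0$. Then
$$|\hat\alpha-\alpha|\le\frac2N\big(|\hat S-\mathrm{sum}(f)|+|\hat N-N|\big).$$
Indeed, the right side is at least $1$ if $\hat N\le N/2$. Otherwise it bounds $|\hat S-\alpha\hat N|/\hat N$. Squaring and taking expectations completes the proof. □

### 4.4 Larger budgets

**Proposition 4.4.** *Let $k,L,M$ be as in Theorem 1.1. If $s\ge(2/\delta)M\ln k$, an unbiased estimator achieves $\mathrm{risk}(s)=O(1/(ks))$.*

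*Proof.* If $s\ge m$, submit the whole pool. Otherwise run Function 1 with $f\equiv1$, $\theta=s/(2m)$ and $w=\lfloor s/(2+2/\delta)\rfloor$. Replace $\phi_x$ by $\mathbf 1[H_x>0]$ and $\mathrm{RES}(x)$ by $\mathbf 1[H_x=0]$.

Given the bulk stage, the output has mean $N$ and variance at most $(2mk/w)\sum_{x:H_x=0}1/d_x$. Also $\Pr(H_x=0)\le e^{-\theta\delta L}\le1/k$. So the variance is $O(N^2/(ks))$. □

## 5 The lower bound

**Theorem 5.1.** *Under the hypotheses of Theorem 1.1, there are a fixed set of web pages and a family $\mathcal H$ of regular engines indexing subsets of it, with the following properties.*

1. *Each engine in $\mathcal H$ returns the top $k$ indexed pages that match the query, under a query-dependent ranking.*
2. *Each engine in $\mathcal H$ has $\mathrm{var}(\mathrm{RB}(Q))=O(N^2/k)$.*
3. *Suppose an estimator knows all the pages and has expected cost at most $s$ on each engine in $\mathcal H$. Then on some engine in $\mathcal H$,*
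$$\mathbb E(\hat N/N-1)^2=\Omega\big(\rho^{-(2+\gamma)J}/s\big).$$

Throughout this section we use
$$s'=100s,\qquad h=\Big\lceil\frac{J+a+3}{1-\eta}\Big\rceil,\qquad \ell=\Big\lfloor\frac{(1-\delta)k}2\Big\rfloor,\qquad K=2hs',\qquad \tau=\frac1{10\sqrt K}.$$
Note that $s'\le m$ and $J\le h\le(1+\gamma/3)J+O(1)=O(\ln k)$.

### 5.1 The web

There are $n=Mk$ *filler* pages, which are always indexed, and $M\ell$ *candidate* pages, which may or may not be indexed.

Divide the pool into $L$ groups of $M$ single-term queries. In each group, assign every page to exactly one query, so that each query gets $k$ fillers and $\ell$ candidates. A page's content consists of its $L$ assigned queries.

**Lemma 5.2.** *The assignments can be chosen so that:*

*(a) there are at most $8k^2L^2$ triples $(x,y,\{q,q'\})$ in which two distinct pages $x,y$ both contain two distinct queries $q,q'$;*

*(b) for every set of at most $s'$ queries, fewer than $hs'$ candidates contain $h$ or more of them.*

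*Proof.* Choose the assignments uniformly, independently for each group and each type of page.

Two pages share a query in a given group with probability at most $1/M$. The expected number of triples is at most $(2n)^2\binom L2M^{-2}\le2k^2L^2$. So (a) fails with probability at most $1/4$.

For (b), it suffices to consider sets of exactly $s'$ queries. Fix one, with $s_i$ queries in group $i$, and put $\lambda'=s'/M=100\lambda$. Any $j$ given candidates are all assigned to these $s_i$ queries with probability at most $(s_i/M)^j$.

Fix $u=hs'$ candidates, and sum over the choice of $h$ groups for each. The probability that each of them contains at least $h$ queries of the set is at most
$$\Big(\sum_{|I|=h}\ \prod_{i\in I}\frac{s_i}M\Big)^u\le\Big(\frac{\lambda'^h}{h!}\Big)^u .$$
By a union bound, (b) fails with probability at most
$$\binom m{s'}\binom{M\ell}u\Big(\frac{\lambda'^h}{h!}\Big)^u\le\left[\frac{eL}{\lambda'}\left(\frac{ek}{\lambda'}\Big(\frac{e\lambda'}h\Big)^h\right)^h\right]^{s'}.$$
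By (1), for large $\Lambda$,
$$\frac{eL}{\lambda'}\le\Lambda^{aJ+1},\qquad\frac{ek}{\lambda'}\le\Lambda^{J+1},\qquad\frac{e\lambda'}h\le\frac{100e\ln\Lambda}\Lambda\le\Lambda^{-(1-\eta)}.$$
Since $(1-\eta)h\ge J+a+3$, the square bracket is at most $\Lambda^{aJ+1-(a+2)h}\le1/\Lambda\le1/4$. So (a) and (b) hold together with positive probability. □

We fix such a web and give it to the estimator. Property (b) holds for all query sets at once, so it also covers sets chosen adaptively.

### 5.2 The engines

**Lemma 5.3.** *There are distributions $\mu_0,\mu_1$ on $\{0\}\cup\{\lceil\delta L\rceil,\dots,L\}$ that have equal moments of orders $1,\dots,h$ and satisfy*
$$\kappa:=\mu_1(d>0)-\mu_0(d>0)\ge\rho^{-h}/2.$$

Call an incidence between a query and a filler that contains it an *edge*. We *mark* some edges, so that every query has exactly $\ell$ marked edges and every filler has $\lfloor L\ell/k\rfloor$ or $\lceil L\ell/k\rceil$ of them. Giving each edge weight $\ell/k$ satisfies these constraints fractionally. The marking therefore exists by the integrality of bipartite flows.

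For each sign $\pm$, define a random engine as follows.

1. Independently for each candidate $x$, draw a label $b_x\sim\mathrm{Bernoulli}(1/2\pm\tau)$ and a degree $d_x\sim\mu_{b_x}$. Let $V_x$ be a uniform set of $d_x$ of its $L$ queries.
2. Index all fillers, and all candidates with $d_x>0$.
3. Independently for each query $q$, order its $\ell$ marked fillers at random. Let $v_q\le\ell$ be the number of candidates with $q\in V_x$. The results of $q$ are these candidates, together with all fillers of $q$ except the first $v_q$ marked ones. They are listed in a fixed public order.

Each query returns exactly $k$ indexed pages that match it. Ranking these first gives property 1 of Theorem 5.1.

The engine is always regular. A filler loses at most $\lceil L\ell/k\rceil\le(1-\delta)L$ queries, so every indexed page has validity density at least $\delta$. By Lemma 5.2(a),
$$\sum_{x\in\mathcal D}(\omega_x-1)\le\frac{8k^2L^2}{\binom{\lceil\delta L\rceil}2}\le\frac{32k^2}{\delta^2}\le n\le N.$$

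**Lemma 5.4.** *There is a constant $C_0=C_0(\delta)$ such that, under either sign, the engine has $\mathrm{var}(\mathrm{RB}(Q))\le C_0N^2/k$ with probability at least $0.99$.*

Let $\mathcal H$ consist of the engines of the above form that satisfy this inequality. Property 2 then holds by definition.

### 5.3 Analysis

A run of $s'$ queries reveals up to $s'\ell$ facts about candidates. The next lemma shows that they are worth no more than $K=2hs'$ coin flips.

**Lemma 5.5.** *For any procedure that makes at most $s'$ queries and lookups, the output distributions under the two signs are at total variation distance less than $0.3$.*

*Proof.* By convexity we may assume that the procedure is deterministic. We may also assume that it never repeats a request.

Call $\mathbf 1[q\in V_x]$ a *bit* of candidate $x$. The answer to $q$ is determined by one bit of each of its $\ell$ candidates and by the random order at $q$. That order has the same law under both signs. Lookups of fillers always return yes.

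Given $d_x=d$, the probability that $i$ specified bits of $x$ are one and $j$ other specified bits are zero is
$$\frac{(d)_i\,(L-d)_j}{(L)_{i+j}},$$
where $(\cdot)_i$ is the falling factorial. This is a polynomial in $d$ of degree $i+j$. By Lemma 5.3, any $h$ bits of $x$ are jointly independent of $b_x$, and their law is the same under both signs.

We generate the engine lazily. We *open* a candidate just before its first lookup or the reading of its $h$-th bit, whichever comes first. Until then, each bit is drawn from the common law, conditioned on the bits of that candidate already read. On opening $x$, we take a fresh $\mathrm{Bernoulli}(1/2\pm\tau)$ coin as $b_x$. We then draw $V_x$ conditioned on $b_x$ and the bits already read.

This process has the correct distribution. A history of the deterministic procedure, including all bits read, is a conjunction of separate conditions on the individual candidates and random orders. These objects are independent at the outset, so they remain independent given the history. Moreover, the label of an unopened candidate still has its prior distribution.

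The sign enters the process only through the coins. Lookups open at most $s'$ candidates. Queries open fewer than $hs'$, by Lemma 5.2(b). The output is thus a sign-independent randomized function of $K$ independent coins.

The Kullback–Leibler divergence for one coin is $2\tau\ln\frac{1+2\tau}{1-2\tau}\le16\tau^2$. Pinsker's inequality bounds the distance by $\sqrt{8K\tau^2}=\sqrt{0.08}<0.3$. □

**Proof of Theorem 5.1.** Only property 3 remains. Put $\Gamma=M\ell\tau\kappa$. Under the two signs, $N-n$ is binomial with $M\ell$ trials, and $\mathbb EN=N_0\pm\Gamma$ for a common number $N_0$. By Chebyshev's inequality,
$$\Pr\big(|N-\mathbb EN|\ge\Gamma/2\big)\le\frac1{M\ell\tau^2\kappa^2}=O\Big(\frac{h\lambda\rho^{2h}}k\Big).$$
For $\Lambda\ge\rho^8$ we have $\rho^{2h}=O(\rho^{4J})=O(\sqrt k)$. Since $h,\lambda=O(\ln k)$, this probability is at most $0.01$.

Suppose an estimator has expected cost at most $s$ and mean squared error at most $\Gamma^2/400$ on every engine in $\mathcal H$. Run it, aborting if it attempts more than $s'$ requests. Guess the sign $+$ exactly when it outputs a value above $N_0$. The guess is correct unless one of the following happens.

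* The engine is outside $\mathcal H$.
* $|N-\mathbb EN|\ge\Gamma/2$.
* The engine is in $\mathcal H$ and the full run costs more than $s'$.
* The engine is in $\mathcal H$ and the full run has $|\hat N-N|\ge\Gamma/2$.

Each event has probability at most $0.01$, the last two by Markov's inequality. So the guess is correct with probability at least $0.96$ under each sign, contradicting Lemma 5.5.

Hence the mean squared error exceeds $\Gamma^2/400$ on some engine in $\mathcal H$. Since $N\le2n$, on that engine
$$\mathbb E(\hat N/N-1)^2\ge\frac{\Gamma^2}{1600\,n^2}=\Omega\Big(\frac{\rho^{-2h}}{hs}\Big)=\Omega\Big(\frac{\rho^{-(2+\gamma)J}}s\Big).$$
The last step uses $h\le(1+\gamma/3)J+O(1)$. □

**Proof of the lower bounds in Theorem 1.1.** Theorem 5.1 gives the bound for corpus size. For averages, let $f$ be the indicator of the candidate pages. Its average $\alpha$ is at most $1/2$, and $N=n/(1-\alpha)$. Given an estimate $\hat\alpha$, clip it to $[0,1/2]$ and put $\hat N=n/(1-\hat\alpha)$. Then $|\hat N/N-1|\le2|\hat\alpha-\alpha|$, so Theorem 5.1 applies again. □

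## 6 Conclusions

On regular engines, the choice in [1] between accurate degrees and Rao-Blackwellization cannot be avoided at small budgets. For $s\le N/k^{1+\Omega(1)}$, SumEst is optimal in the worst case up to a constant. Repeated results help at larger budgets, and ChebEst extracts that help with the optimal exponent. The full factor $k$ requires $\Theta((N/k)\ln k)$ queries.

The results are asymptotic in $k$. We have not optimized constants or tested ChebEst on a real engine. The lower bound uses a query-dependent ranking, and it allows no queries outside the pool other than lookups. We leave open whether a single static ranking, or a richer query language, permits a larger gain.

## A Proofs for the estimator

Both appendices use two classical facts [12] about a real polynomial $g$ of degree at most $t$.

* *A. A. Markov's inequality.* On an interval of length $b$, $\max|g'|\le(2t^2/b)\max|g|$.
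* *Chebyshev's growth bound.* If $|g|\le1$ on $[-1,1]$, then $|g(y)|\le T_t(|y|)$ for real $|y|\ge1$.

**Lemma 4.1 (restated).** *For $p\in[0,1]$ and $r\ge0$, $|R^{(r)}(p)|\le A^r\varepsilon(p)$ and $|R^{(r)}(p)|\le r!\,(2/\delta)^t$.*

*Proof.* We have $|R|\le2\rho^{-t}$ on $[\delta,1]$ and $|R|\le1$ on $[0,1]$. Applying Markov's inequality $r$ times on the appropriate interval gives the first bound.

The roots $\zeta_i$ of $R$ lie in $[\delta,1]$, and $R(z)=\prod_i(\zeta_i-z)/\zeta_i$. So $|R|\le(2/\delta)^t$ on the complex circle $|z-p|=1$. Cauchy's estimate gives the second bound. □

**Lemma 4.2 (restated).** *$\mathrm{RES}(x)$ has mean $R(p_x)$ and second moment at most $2\varepsilon(p_x)^2$.*

*Proof.* For $t=0$ we have $\mathrm{RES}=1$, so assume $t\ge1$. Write $p=p_x$, and let $I_1,\dots,I_B$ be the test outcomes.

We have $\binom Hj=e_j(I_1,\dots,I_B)$, where $e_j$ is the elementary symmetric polynomial. Thus RES is a symmetric multi-affine polynomial that equals $R(y)$ when all its arguments equal $y$. Expand it about $(p,\dots,p)$ and compare coefficients on the diagonal. This gives
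$$\mathrm{RES}=\sum_{r=0}^t\frac{R^{(r)}(p)}{r!\binom Br}\,e_r(I_1-p,\dots,I_B-p).$$
The summands are orthogonal, and those with $r\ge1$ have mean zero. So the mean is $R(p)$.

Since $B\ge2t$, we have $r!\binom Br\ge(B/2)^r$. By Lemma 4.1 and $p(1-p)\le1/4$,
$$\mathbb E\,\mathrm{RES}^2=\sum_{r=0}^t\frac{R^{(r)}(p)^2\,(p(1-p))^r}{(r!)^2\binom Br}\le\varepsilon(p)^2\sum_{r\ge0}\frac1{r!}\Big(\frac{A^2}{2B}\Big)^r\le\sqrt e\,\varepsilon(p)^2 .\qquad\square$$

## B Proofs for the lower bound

**Lemma 5.3 (restated).** *Let $G=\{\lceil\delta L\rceil,\dots,L\}$. There are distributions $\mu_0,\mu_1$ on $\{0\}\cup G$ with equal moments up to order $h$ and with $\mu_1(G)-\mu_0(G)\ge\rho^{-h}/2$.*

*Proof.* Let $E$ be the error of the best uniform approximation to $\mathbf 1_G$ on $\{0\}\cup G$ by a polynomial of degree at most $h$. Write a best approximant as $1-g$. Then $|g|\le E$ on $G$, and $|g(0)|\ge1-E$.

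We pass from the grid to the interval as in [7]. Let $\|g\|$ be the maximum of $|g|$ on $[\delta L,L]$. Since $h=O(\ln k)$ and $L\ge k$, we have $4h^2\le(1-\delta)L$. Markov's inequality gives $\|g'\|\le\|g\|/2$. Every point of the interval is within distance $1$ of $G$, so $\|g\|\le E+\|g\|/2$. Thus $\|g\|\le2E$.

The growth bound now gives
$$1-E\le2E\,T_h\Big(\frac{1+\delta}{1-\delta}\Big)\le2E\rho^h,$$
and so $E\ge\rho^{-h}/3$.

By linear programming duality, there is a signed measure $\nu$ on $\{0\}\cup G$ with $\|\nu\|_1=1$ and $\nu(G)=E$ that annihilates all polynomials of degree at most $h$. Its positive and negative parts each have mass $1/2$. Take $\mu_1=2\nu_+$ and $\mu_0=2\nu_-$. Then $\mu_1(G)-\mu_0(G)=2E$. □

**Lemma 5.4 (restated).** *Under either sign, $\mathrm{var}(\mathrm{RB}(Q))\le C_0N^2/k$ with probability at least $0.99$.*

*Proof.* Here $\|\cdot\|_2$ is the root mean square over the random engine, and constants depend only on $\delta$. Let $\bar p$ be the probability that a given bit of a candidate is one. Put $\bar d=L-\bar pL\ell/k\ge\delta L$.

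Each query $q$ has exactly $k$ results, so
$$\frac{\mathrm{RB}(q)}m=\frac k{\bar d}+\sum_{\text{candidates }x\in\mathsf{docs}(q)}\Big(\frac1{d_x}-\frac1{\bar d}\Big)+\sum_{\text{fillers }y\in\mathsf{docs}(q)}\Big(\frac1{d_y}-\frac1{\bar d}\Big).$$

The first sum has one independent contribution from each of the $\ell$ candidates that contain $q$. Each contribution has absolute value at most $1/(\delta L)$. So this sum has variance $O(k/L^2)$, and its mean does not depend on $q$.

For a filler $y$, the number $L-d_y$ counts the marked edges at which $y$ is displaced. Given the candidates, these events are independent, and the one at query $q'$ has probability $v_{q'}/\ell$. Also $v_{q'}\sim\mathrm{Binomial}(\ell,\bar p)$, so $\|v_{q'}/\ell-\bar p\|_2\le\ell^{-1/2}$. The number of marked edges at $y$ is within $1$ of $L\ell/k$. By the triangle inequality and $L\ge k$,
$$\|d_y-\bar d\|_2\le\sqrt L+\frac L{\sqrt\ell}+1=O\Big(\frac L{\sqrt k}\Big).$$
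Since $d_y,\bar d\ge\delta L$, we get $\|1/d_y-1/\bar d\|_2=O(1/(L\sqrt k))$. Summing over all $k$ fillers that contain $q$ bounds the norm of the second sum by $O(\sqrt k/L)$.

Hence there is a number $z$, independent of $q$, with
$$\|\mathrm{RB}(q)-z\|_2^2=O(m^2k/L^2)=O(n^2/k).$$
For each engine, $\mathrm{var}(\mathrm{RB}(Q))\le\mathbb E_Q(\mathrm{RB}(Q)-z)^2$. The expectation of this variance over the engine is therefore $O(n^2/k)$. It exceeds $100$ times its expectation with probability at most $0.01$. Since $N\ge n$, the lemma follows. □
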